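# Exact Data Cleaning Before Any Differentially Private Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing near-duplicates before running a differentially private (DP) algorithm can void its guarantee, because one record may decide the fate of many others. Known bounds grow with the sensitivity of the cleaning step, and the worst-case sensitivity of exact deduplication is linear in the dataset size. We show that its privacy cost is nevertheless constant. For any rule that forbids combinations of at most $k$ records, we give a randomized filter that always returns a maximal valid subset of the data. Every $\varepsilon$-DP algorithm run on this subset is $\log(1+(k-1)e^{2\varepsilon})$-DP on all raw datasets. For deduplication under an arbitrary similarity relation, this is at most $2\varepsilon+\log 2$ and is within $\log 2$ of optimal. The $\log k$ term is also optimal, including its leading constant. For small $\varepsilon$, we give an exact deduplicator with total privacy loss $O(\varepsilon\log n)$ on $n$ records. Our filters take exponential time in the worst case. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time deduplicator gives such a pure DP guarantee, even with polylogarithmic loss.

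## 1 Introduction

Training data is usually cleaned before a private algorithm sees it. Near-duplicates are dropped, outliers are removed, and contradictory records are discarded. Each of these decisions depends on several records at once, so the guarantee of the private algorithm need not extend to the whole pipeline.

Debenedetti et al. (2024) turned this gap into an attack. They insert many *spokes* that resemble a target record, the *hub*, but do not resemble one another. Whether the spokes survive deduplication then reveals whether the hub was present. They argue that deduplication is too useful to abandon, and ask for a way to perform it without this leakage.

Hu, Sanyal and Schölkopf (2024) developed a general method of accounting for non-private pre-processing, based on its sensitivity. Their deduplicator collapses only well-separated clusters, and their bound grows with the largest possible cluster. On unrestricted data it is no better than group privacy. For such inputs they suggest a private test followed by a refusal to answer. This leaves the basic question open:

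> *Can every dataset be cleaned completely, with no unnecessary deletion, at a privacy cost that does not grow with its size?*

We show that it can, and we determine the cost.

1. For every rule on $k$-tuples of records, sampling a maximal clean subset with probability exponential in its size gives total privacy loss at most $2\varepsilon+\log k$ (Theorem 1). The downstream $\varepsilon$-DP algorithm is arbitrary. Both terms are necessary (Theorem 2).
2. For deduplication, the additive term can be removed. A second filter has total loss $O(\varepsilon\log n)$ (Theorem 3).
3. The remaining obstacle is computational. Exact deduplication that preserves pure privacy for all downstream algorithms, with polylogarithmic loss, is NP-hard under randomized reductions (Theorem 4).

**Related Work.** Bounding the effect of a transformation by its sensitivity goes back to the stable transformations of McSherry (2009) and the projections of Blocki et al. (2013). Censor-Hillel, Haramaty and Karnin (2016) proved that the random greedy maximal independent set changes in at most one vertex in expectation. They also showed that every algorithm must sometimes make linearly many changes. Yoshida and Zhang (2025) use Gibbs distributions to obtain matchings of low sensitivity. Our Gibbs filter does not have low worst-case sensitivity, and its analysis is different.

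Borgs et al. (2018) extend any pure DP algorithm from a restricted family of inputs to all inputs. Their extension depends on the algorithm, and it does not run that algorithm on a cleaned dataset. FriendlyCore (Tsfadia et al., 2022) removes outliers before private aggregation, but does not return a maximal subset.

Closest in spirit is the work of Aden-Ali et al. (2026) on bounding degrees for node privacy. Like us, they let the *distribution* of the pre-processed data shift by a bounded factor. Their projection runs in nearly linear time, but it is specific to degree bounds, relaxes the constraint, and gives approximate DP. To our knowledge, no earlier result gives exact near-duplicate removal on all datasets with a privacy loss independent of $n$.

## 2 Preliminaries in Differential Privacy and Data Cleaning

### 2.1 Differential privacy

A dataset is a finite set of records. Records carry identifiers, so exact copies are distinct elements. We write $S+v$ for $S\cup\{v\}$ with $v\notin S$, and call $S$ and $S+v$ neighboring. Replacing a record counts as two steps. The symbol $\triangle$ denotes symmetric difference, and $\operatorname{dist}(I,\mathcal Y)=\min_{Y\in\mathcal Y}|I\triangle Y|$. Logarithms are natural unless a base is shown.

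An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if, for all neighboring $S,S'$ and all events $O$,
$$\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta .$$
It is $\varepsilon$-DP, or pure, if $\delta=0$ (Dwork et al., 2006).

### 2.2 Cleaning rules

**Definition 1.** A *cleaning rule of arity $k$* is a fixed family of nonempty sets of at most $k$ records, called *violations*. A dataset is *clean* if it contains no violation. A *repair* of $S$ is an inclusion-maximal clean subset of $S$, and $\mathcal M(S)$ is the set of repairs. A *filter* is a randomized map $\pi$ with $\pi(S)\in\mathcal M(S)$ always.

These are the subset repairs of database theory (Chomicki and Marcinkowski, 2005). A filter never abstains and leaves clean data unchanged. It deletes a record only if keeping it would create a violation. The pipeline $\mathcal A\circ\pi$ releases only the output of $\mathcal A$.

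*Deduplication* is the case in which the violations are the edges of a similarity graph. A repair is then a maximal independent set: no two retained records are similar, and every deleted record is similar to a retained one. We write $N(v)$ for the neighbors of $v$, and $N[J]$ for a set $J$ together with its neighbors. Every graph on $n$ vertices arises from a distance threshold on unit vectors: take the Gram matrix to be the identity plus $1/n$ times the adjacency matrix.

## 3 Main Results

### 3.1 Safe filters

The following notion captures what a filter must satisfy to work with every private algorithm.

**Definition 2.** A positive function $f$ on clean datasets is *$\varepsilon$-log-Lipschitz* if $f(I)\le e^{\varepsilon|I\triangle I'|}f(I')$ for all clean $I,I'$. A filter is *$(\varepsilon,c)$-safe* if, for every such $f$ and all neighboring $S,S'$,
$$\mathbb E f(\pi(S))\le e^c\,\mathbb E f(\pi(S')).$$

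**Lemma 1.** Let $\varepsilon>0$. If $\pi$ is $(\varepsilon,c)$-safe and $\mathcal A$ is $(\varepsilon,\delta)$-DP on clean datasets, then $\mathcal A\circ\pi$ is $\big(c,\frac{e^c-1}{e^\varepsilon-1}\delta\big)$-DP on all datasets. Conversely, if $\mathcal A\circ\pi$ is $c$-DP whenever $\mathcal A$ is $\varepsilon$-DP on clean datasets, then $\pi$ is $(\varepsilon,c)$-safe.

### 3.2 Privacy of cleaned DP pipelines

The *Gibbs filter* $\pi_\lambda$ returns $I\in\mathcal M(S)$ with probability proportional to $\lambda^{|I|}$. It has the form of the exponential mechanism (McSherry and Talwar, 2007). However, its range depends on the data, and its output is not private.

**Theorem 1.** Consider any rule of arity $k\ge2$, any $\varepsilon>0$ and any $\lambda\ge(k-1)e^\varepsilon$. The Gibbs filter is $(\varepsilon,\log(1+\lambda e^\varepsilon))$-safe. In particular, if $\lambda=(k-1)e^\varepsilon$ and $\mathcal A$ is $(\varepsilon,\delta)$-DP on clean datasets, then $\mathcal A\circ\pi_\lambda$ is $(\widehat\varepsilon,\widehat\delta)$-DP on all datasets, where
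$$\widehat\varepsilon=\log\big(1+(k-1)e^{2\varepsilon}\big)\le2\varepsilon+\log k,\qquad \widehat\delta=\frac{(k-1)e^{2\varepsilon}}{e^\varepsilon-1}\,\delta .$$

*Proof sketch.* We compare the sums $F(S)=\sum_{I\in\mathcal M(S)}\lambda^{|I|}f(I)$ on neighboring datasets. Adding $v$ cannot decrease $F$, since every repair of $S$ extends to a repair of $S+v$. A repair containing $v$ arises from an old repair by evicting a set $K$. The eviction can raise $f$ by a factor $e^{\varepsilon|K|}$, but it lowers the Gibbs weight by $\lambda^{|K|}$. A counting inequality for minimal hitting sets bounds the sum over all $K$. The full proof is in Appendix A. $\square$

A larger $\lambda$ makes the number of deletions nearly minimum.

**Proposition 1.** Let $\mathrm{OPT}$ be the fewest deletions that make $S$ clean, and let $\lambda\ge k^{1+1/\gamma}$ with $\gamma>0$. With probability at least $1-\xi$, the filter $\pi_\lambda$ deletes at most $(1+\gamma)\mathrm{OPT}+\gamma\log_k(1/\xi)$ records.

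**Comparison with sensitivity-based analysis.** The following example of Censor-Hillel et al. (2016) shows that no bound on worst-case sensitivity yields Theorem 1. Take a complete bipartite similarity graph with sides of size $n/2$. Start with the left side, add the right side one record at a time, and then remove the left side one record at a time. The output must switch sides along the way.

A deterministic filter therefore changes at least $n/2$ records in some step, and can be $(\varepsilon,c)$-safe only for $c\ge\varepsilon n/2$. A randomized filter changes that many records with probability at least $1/n$ in some step, under every coupling. The Gibbs filter also makes these large changes. It is private because the probability of each side changes by only a bounded factor per step.

### 3.3 Optimality

**Theorem 2.** Let $\varepsilon>0$.

(a) If the similarity graph has an edge, every $(\varepsilon,c)$-safe deduplication filter has $c\ge\log(1+e^{2\varepsilon})-\log2$.

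(b) For each $k\ge2$ there is a rule of arity $k$ with the following property. For every filter $\pi$ there is an $\varepsilon$-DP algorithm $\mathcal A$ such that $\mathcal A\circ\pi$ is $(c,1/8)$-DP only if
$$c\ge\log k-\log\big(8\lceil\varepsilon^{-1}\log k\rceil\log_2k+4\big).$$

The optimal loss for the worst rule of arity $k$ is thus $(1+o(1))\log k$ for fixed $\varepsilon$. It is $\Theta(\varepsilon+\log k)$ uniformly over $\varepsilon\ge1$. Part (b) uses the rule "be consistent with a codeword of a high-rate code". A repair must then select a codeword that agrees with almost all records, and private algorithms can tell distinct codewords apart. The proof is in Appendix B.

## 4 Privacy Guarantees of Common Cleaning Rules

### 4.1 Arity of common rules

To apply Theorem 1, one needs only the arity of the rule.

| Requirement on the retained data | Arity | Total loss with an $\varepsilon$-DP algorithm |
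|---|---|---|
| No near-duplicates, under any symmetric similarity test | $2$ | $\log(1+e^{2\varepsilon})$ |
| No nearby points with different labels | $2$ | $\log(1+e^{2\varepsilon})$ |
| Diameter at most $r$, in any metric | $2$ | $\log(1+e^{2\varepsilon})$ |
| Any set of functional dependencies | $2$ | $\log(1+e^{2\varepsilon})$ |
| At most $m$ near-duplicates per record | $m+2$ | $\le2\varepsilon+\log(m+2)$ |
| Contained in some ball of radius $r$ in $\mathbb R^d$ (Helly's theorem) | $d+1$ | $\le2\varepsilon+\log(d+1)$ |
| Any property closed under deletion, on at most $n$ records | $n$ | $\le2\varepsilon+\log n$ |

For example, a $(1,\delta)$-DP training procedure preceded by exact deduplication is $(2.13,\,4.31\delta)$-DP. No smoothness is needed, so this covers deep networks and synthetic data generators.

### 4.2 Deduplication at high privacy

The bound $\log(1+e^{2\varepsilon})$ does not vanish as $\varepsilon\to0$. To improve it we use $\operatorname{Greedy}(S)$. This filter scans $S$ in uniformly random order and keeps each record that has no previously kept neighbor.

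**Proposition 2.** Let $f$ be $\varepsilon$-log-Lipschitz and $G(S)=\mathbb Ef(\operatorname{Greedy}(S))$. If $v$ has $d$ neighbors in $S$, then
$$e^{-\varepsilon}G(S)\le G(S+v)\le\big(1+(e^\varepsilon-1)e^{\varepsilon d}\big)G(S).$$
In particular, $G(S+v)\le e^{3\varepsilon}G(S)$ when $\varepsilon(d+1)\le1$.

Greedy therefore protects every record of degree at most $1/\varepsilon-1$, whatever the rest of the graph looks like. It fails for hubs. It keeps the center of an $n$-vertex star with probability $1/n$, which allows a loss of $\varepsilon n-\log n$. Combining the two filters removes both defects.

**Theorem 3.** There is an absolute constant $C$ such that, for every similarity graph, $\varepsilon>0$ and $n\ge3$, some deduplication filter is $(\varepsilon,C\varepsilon\log n)$-safe on datasets of at most $n$ records.

*Proof sketch.* Subsample at a rate of order $\varepsilon\log n$ and apply the Gibbs filter to the sample. Remove the chosen records and their neighbors. Condition on the remainder having maximum degree $O(1/\varepsilon)$, and finish with Greedy. A record incurs the constant cost of the first stage only if it is sampled.

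The difficulty is that $f$ may give enormous weight to rare outcomes. We therefore prove every tail bound under the distribution tilted by $f$. The full proof is in Appendix C. We have not optimized $C$. $\square$

## 5 Safe Deduplication in Practice

### 5.1 Running time

The Gibbs distribution is a product over the connected components of the similarity graph on $S$. Maximal independent sets can be listed with polynomial delay (Tsukiyama et al., 1977). The filter therefore runs in time polynomial in $n$ and in the largest number of repairs of any one component.

A group of $m$ mutual duplicates has $m$ repairs. A hub with $m$ spokes has two, and the filter keeps the hub with probability $1/(1+\lambda^{m-1})$. Complicated components increase the running time, but do not affect privacy or maximality.

### 5.2 Limitations of efficient filters

**Theorem 4.** Fix $\varepsilon>0$ and $a>0$. Suppose a randomized polynomial-time algorithm, given $n$ and a graph on at most $n$ named vertices, returns a maximal independent set. Suppose also that, for every sufficiently large $n$ and every $n$-vertex graph, running it on induced subgraphs defines an $(\varepsilon,(\log n)^a)$-safe filter. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

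*Proof sketch.* A safe filter must produce a *robust* repair: after any deletion, a comparably small change makes it a repair again. We reduce Label Cover to finding such a repair. On satisfiable instances, every robust repair contains many vertices of a designated type. On instances of low value, no robust repair does. The full proof is in Appendix D. $\square$

## 6 Conclusion

Exact deduplication is compatible with every DP algorithm on every dataset, although its sensitivity is linear. For general cleaning rules, the worst-case cost is logarithmic in the number of records that one constraint can involve.

Two questions remain open. We do not know whether the factor $\log n$ in Theorem 3 is necessary. Also, Theorem 4 concerns pure privacy against all downstream algorithms, so an efficient filter may still exist for inverse-polynomial $\delta$.

---

# Appendix

Known results are labeled with letters and new lemmas with numbers.

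## A Proofs for the Gibbs filter (Sections 3.1 and 3.2)

**Proof of Lemma 1.** Fix an event $O$ and $\eta>\delta/(e^\varepsilon-1)$, and put $f(I)=\Pr[\mathcal A(I)\in O]+\eta$. Since $\delta+\eta\le e^\varepsilon\eta$, we have $f(I)\le e^\varepsilon f(I')$ for clean neighbors. Any two clean sets are joined through their intersection by a path of clean sets of length $|I\triangle I'|$. Hence $f$ is $\varepsilon$-log-Lipschitz, and safety gives
$$\Pr[\mathcal A(\pi(S))\in O]\le e^c\Pr[\mathcal A(\pi(S'))\in O]+(e^c-1)\eta .$$
Now let $\eta$ decrease to $\delta/(e^\varepsilon-1)$.

For the converse, fix $f,S,S'$. Truncating $f$ at its maximum on $\mathcal M(S)\cup\mathcal M(S')$ and rescaling, we may assume $f\le1$. Let $\mathcal A_f(I)$ output $1$ with probability $f(I)/2$, and $0$ otherwise. This algorithm is $\varepsilon$-DP, because $1-e^{-\varepsilon}x/2\le e^\varepsilon(1-x/2)$ for $x\in[0,1]$. Privacy of $\mathcal A_f\circ\pi$ at the output $1$ is the required inequality. $\square$

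The next lemma is the standard branching bound for hitting sets.

**Lemma A.** If every set in a finite family has at most $r$ elements, where $r\ge1$, then $\sum_K r^{-|K|}\le1$. The sum is over the inclusion-minimal hitting sets $K$ of the family.

*Proof.* We may assume all sets in the family are nonempty. Start from $\emptyset$. While some set is not hit, add a uniformly random element of the first such set. If the current set is a proper subset of a minimal hitting set $K$, the process continues and picks a new element of $K$ with probability at least $1/r$. It therefore ends at $K$ with probability at least $r^{-|K|}$. These events are disjoint. $\square$

**Lemma 2.** Let the rule have arity $k\ge2$. Let $\varepsilon\ge0$ and $\lambda\ge(k-1)e^\varepsilon$, and let $f$ be $\varepsilon$-log-Lipschitz. Then $F(S)=\sum_{I\in\mathcal M(S)}\lambda^{|I|}f(I)$ satisfies
$$F(S)\le F(S+v)\le(1+\lambda e^\varepsilon)F(S).$$

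*Proof.* Map $I\in\mathcal M(S)$ to $I+v$ if that set is clean, and to $I$ otherwise. This is an injection into $\mathcal M(S+v)$. It does not decrease the summand, since $\lambda f(I+v)\ge\lambda e^{-\varepsilon}f(I)\ge f(I)$. This proves the first inequality.

Repairs of $S+v$ that omit $v$ are repairs of $S$, so they contribute at most $F(S)$.

For each repair $I'$ of $S+v$ that contains $v$, choose $I\in\mathcal M(S)$ containing $I'-v$, and put $K=I\setminus I'$. The pair $(I,K)$ determines $I'=(I\setminus K)+v$. Since $I$ is clean, every violation inside $I+v$ contains $v$. Thus every set in the family
$$\mathcal H_I=\{H-v:\ H\subseteq I+v\text{ is a violation}\}$$
has at most $k-1$ elements. For $K'\subseteq I$, the set $(I\setminus K')+v$ is clean exactly when $K'$ hits $\mathcal H_I$. By maximality of $I'$, the set $K$ is a minimal hitting set of $\mathcal H_I$. Moreover,
$$\lambda^{|I'|}f(I')\le\lambda e^\varepsilon\Big(\frac{e^\varepsilon}{\lambda}\Big)^{|K|}\lambda^{|I|}f(I)\le\lambda e^\varepsilon(k-1)^{-|K|}\lambda^{|I|}f(I).$$
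Sum over $K$ using Lemma A, and then over $I$. The repairs containing $v$ contribute at most $\lambda e^\varepsilon F(S)$. $\square$

**Proof of Theorem 1.** We have $\mathbb Ef(\pi_\lambda(S))=F(S)/Z(S)$, where $Z$ is the sum $F$ for the constant function $1$. By Lemma 2, adding a record multiplies each of $F$ and $Z$ by a factor in $[1,1+\lambda e^\varepsilon]$. Their ratio therefore changes by at most $1+\lambda e^\varepsilon$ in either direction. Lemma 1 gives the DP parameters. $\square$

**Proof of Proposition 1.** The complements of repairs are the minimal hitting sets $K$ of the violations in $S$. Each is chosen with probability at most $\lambda^{\mathrm{OPT}-|K|}$. By Lemma A, the probability of at least $t$ deletions is at most $\lambda^{\mathrm{OPT}}(k/\lambda)^t$. This equals $\xi$ at
$$t=\frac{\mathrm{OPT}\log\lambda+\log(1/\xi)}{\log(\lambda/k)}\le(1+\gamma)\mathrm{OPT}+\gamma\log_k(1/\xi).\qquad\square$$

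## B Proof of the lower bounds (Theorem 2)

**Part (a).** Let $u,v$ be similar. On $\{u,v\}$ the filter keeps one of them, say $v$, with probability at least $1/2$. Take $f(I)=e^{-\varepsilon|I\triangle\{v\}|}$. Its expectation is $e^{-2\varepsilon}$ on input $\{u\}$, and at least $(1+e^{-2\varepsilon})/2$ on input $\{u,v\}$. Hence $e^c\ge(1+e^{2\varepsilon})/2$.

**Part (b).** Let $D=\lceil\varepsilon^{-1}\log k\rceil$ and $r=\lfloor D\log_2k\rfloor$. We use the Gilbert–Varshamov construction. Choose $k$ columns in $\mathbb F_2^r$ one at a time, each different from every sum of fewer than $D$ earlier columns. There are at most $k^{D-1}<2^r$ such sums, so this is possible. The kernel $Y\subseteq\mathbb F_2^k$ of the resulting matrix is a code in which distinct words differ in at least $D$ positions.

The records are the pairs in $[k]\times\{0,1\}$. We identify a full or partial word $x$ with the set of its pairs $(i,x_i)$. The violations are the sets of at most $k$ records that lie in no codeword. The clean sets are then exactly the subsets of codewords, and every repair of $S$ has the form $S\cap y$ with $y\in Y$.

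A repair $x\cap y$ of a full word $x$ deletes at most $r$ records. Otherwise, the columns at the positions where $x$ and $y$ differ are dependent. Some nonzero codeword $z$ is then supported on those positions, and $x\cap(y\oplus z)$ strictly contains $x\cap y$.

For uniformly random $x$ and $i$, the record $(i,x_i)$ is therefore deleted with probability at most $r/k$. By averaging, there are an index $i$ and a word $s$ on $[k]\setminus\{i\}$ such that
$$\Pr[(i,b)\notin\pi(s+(i,b))]\le2r/k\qquad\text{for both }b\in\{0,1\}.$$

Let $\mathcal Y_b=\{s\cap y:y\in Y,\ y_i=b\}$. Choose $b$ with $\Pr[\pi(s)\in\mathcal Y_b]\ge1/2$, and put $f(I)=e^{-\varepsilon\operatorname{dist}(I,\mathcal Y_b)}$. Then $\mathbb Ef(\pi(s))\ge1/2$.

Now let $x=s+(i,1-b)$. Except with probability $2r/k$, we have $\pi(x)=x\cap y$ with $y_i=1-b$. If $y'\in Y$ has $y'_i=b$, then $|(x\cap y)\triangle(s\cap y')|$ is the Hamming distance between $y$ and $y'$, which is at least $D$. Thus
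$$\mathbb Ef(\pi(x))\le2r/k+e^{-\varepsilon D}\le(2r+1)/k.$$
The algorithm $\mathcal A_f$ from the proof of Lemma 1 is $\varepsilon$-DP on all datasets. If $\mathcal A_f\circ\pi$ is $(c,1/8)$-DP, then $1/4\le e^c(2r+1)/(2k)+1/8$. This gives $e^c\ge k/(8r+4)$. $\square$

## C Proofs for deduplication at high privacy (Section 4.2)

### C.1 The greedy filter

The next lemma adapts the influenced-set argument of Censor-Hillel et al. (2016). We need a version that holds conditionally on both possible outputs.

**Lemma 3.** Order $S+v$ uniformly at random. Using the induced orders, let $I$ be the greedy set of $S$, and let $I'$ be $v$ together with the greedy set of $S\setminus N(v)$. The greedy set of $S+v$ is either $I$ or $I'$. Given $(I,I')$, it is $I'$ with probability at most $1/|I\triangle I'|$.

*Proof.* Fix an attainable pair $(I,I')$ and let $P=I\triangle I'$, which contains $v$. An order produces this pair exactly when:

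- every $w\in S\setminus I$ has an earlier neighbor in $I$; and
- every $w\in S\setminus(N(v)\cup I')$ has an earlier neighbor in $I'-v$.

Call these earlier neighbors *witnesses*. Since $I$ and $I'$ are independent, every witness for a vertex of $P-v$ lies in $P-v$. The earliest vertex of $P-v$, if there is one, therefore cannot require a witness. So it belongs to $I\cap N(v)$.

If $v$ is not first in $P$, that vertex rejects $v$, and the output is $I$. If $v$ is first in $P$, it precedes all of $I\cap N(v)\subseteq P$. It is then kept, and the output is $I'$.

Among the orders producing $(I,I')$, let $E_j$ consist of those in which $v$ is the $j$-th element of $P$. Take an order in $E_1$. Rearrange $P$ within the positions it occupies so that $v$ becomes $j$-th, preserving the relative order of $P-v$. Vertices of $P-v$ move only earlier, and vertices outside $P$ do not move. All witnesses remain valid, so this is an injection from $E_1$ into $E_j$. Hence $|E_1|\le|E_j|$ for every $j\le|P|$, which proves the bound. $\square$

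**Proof of Proposition 2.** Put $j=|I\triangle I'|$ and $h=1-e^{-\varepsilon}$. Since $1-e^{-\varepsilon j}\le jh$,
$$-jh\,f(I)\le f(I')-f(I)\le jh\,f(I').$$
By Lemma 3, $G(S+v)-G(S)=\mathbb E[\rho\,(f(I')-f(I))]$, where $\rho=\rho(I,I')\in[0,1/j]$. Therefore
$$-h\,G(S)\le G(S+v)-G(S)\le h\,\mathbb Ef(I').$$
The left inequality is the claimed lower bound. Applying it once for each neighbor of $v$ gives
$$\mathbb Ef(I')\le e^\varepsilon G(S\setminus N(v))\le e^{\varepsilon(d+1)}G(S),$$
which proves the upper bound. If $\varepsilon(d+1)\le1$, then $he^{\varepsilon(d+1)}\le3\varepsilon$. $\square$

### C.2 Proof of Theorem 3

The construction draws on two familiar ideas. Subsampling amplifies privacy (Kasiviswanathan et al., 2011), and processing a random prefix of the vertices leaves a graph of low degree (Blelloch et al., 2012).

If $\varepsilon\log n>1/9$, Theorem 1 already gives $c\le9\varepsilon\log n$. So assume $\varepsilon\log n\le1/9$, which implies $\varepsilon\le1/9$. Set
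$$\tau=\frac1{3\varepsilon},\qquad\mu=e^4,\qquad\theta=n^{9\varepsilon}-1,\qquad p=(1+\mu)\theta .$$
Then $p=O(\varepsilon\log n)$ and $(1+\theta)^{-\tau}=n^{-3}$. Let $\xi=n^{-3}$ if $\tau\le n$, and $\xi=0$ otherwise. In both cases $n\xi\le\varepsilon$. Each bad event below requires at least $\tau$ records, so it is impossible when $\tau>n$.

Let $Z(T)=\sum_{J\in\mathcal M(T)}\mu^{|J|}$. Lemma 2, applied with $\varepsilon=0$, gives
$$Z(T)\le Z(T+u)\le(1+\mu)Z(T).\tag{1}$$

**The filter.** Call a set *sparse* if it induces a graph of maximum degree at most $2\tau$. A *state* of $S$ is a pair $(T,J)$ such that $T\subseteq S$, $J\in\mathcal M(T)$, and the *remainder* $R=S\setminus N[J]$ is sparse. States exist, since we may take $T=S$.

The filter draws a state with probability proportional to
$$w(T,J)=p^{|T|}\mu^{|J|}/Z(T)$$
and returns $J\cup\operatorname{Greedy}(R)$. This is a maximal independent set of $S$.

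Fix an $\varepsilon$-log-Lipschitz $f$. For independent $J$ and any $R$ disjoint from $N[J]$, put $\varphi(J,R)=\mathbb Ef(J\cup\operatorname{Greedy}(R))$. Call $w(T,J)\varphi(J,R)$ the *mass* of a state. Let $\Phi(S)$ be the total mass, and let $\nu_S$ be the distribution on states proportional to mass. It suffices to prove
$$|\log\Phi(S+v)-\log\Phi(S)|=O(\varepsilon\log n)\qquad\text{whenever }|S+v|\le n.\tag{2}$$
Indeed, $\mathbb Ef(\pi(S))$ is $\Phi(S)$ divided by the same quantity for $f=1$.

Since $\varepsilon(2\tau+1)\le1$, the last part of Proposition 2 applies within sparse sets. Passing through $R\cap R'$, we obtain for sparse $R,R'$
$$\varphi(J,R)\le\exp\big(\varepsilon|J\triangle J'|+3\varepsilon|R\triangle R'|\big)\,\varphi(J',R').\tag{3}$$
In particular, if $R$ is sparse and $u\in R$, then
$$\varphi(J,R)\le\mu\,\varphi(J+u,R\setminus N[u]).\tag{4}$$

**Lemma 4.** For fixed sets $A\subseteq B$, we have $\nu_S\big(J\cap B=A,\ |R\cap B|\ge\tau\big)\le\xi$.

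*Proof.* Fix a maximal independent set $J_U$ of each set $U$. Given a state $(T,J)$ in the event and any $U\subseteq R\cap B$, form
$$(T',J')=(T\cup U,\ J\cup J_U).$$
This is a state, because $J'$ is maximal in $T'$ and its remainder is contained in $R$. By (1) and (4), its mass is at least $(p/(1+\mu))^{|U|}=\theta^{|U|}$ times the mass of $(T,J)$.

The map $(T,J,U)\mapsto(T',J')$ is injective. We recover $J=(J'\setminus B)\cup A$, then $T=T'\cap N[J]$, and then $U=T'\setminus T$. Summing over $U$ shows that $\Phi(S)$ is at least $(1+\theta)^\tau$ times the mass of the event. $\square$

**Lower bound on $\Phi(S+v)$.** Apply Lemma 4 with $A=\emptyset$ and $B=N(u)$ for each $u\in S+v$. With $\nu_S$-probability at least $1-\varepsilon$, every $u\in S+v$ with no neighbor in $J$ has fewer than $\tau$ neighbors in $R$.

Such a pair $(T,J)$ is also a state of $S+v$. Its new remainder is $R$ or $R+v$, and has maximum degree less than $\tau+1\le2\tau$. By Proposition 2,
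$$\Phi(S+v)\ge(1-\varepsilon)e^{-\varepsilon}\Phi(S).\tag{5}$$

**Upper bound on $\Phi(S+v)$.** We divide the states $(T,J)$ of $S+v$ into three classes.

*Case I: $v\notin T$.* The pair is also a state of $S$, and the two remainders differ at most in $v$. By (3), these states have total mass at most $e^{3\varepsilon}\Phi(S)$.

*Case II: $v\in T\setminus J$.* The pair $(T-v,J)$ is a state of $S$ with the same remainder. By (1), these states have total mass at most $p\,\Phi(S)$.

*Case III: $v\in J$.* Let $Q$ be the set of records of $S$ whose only neighbor in $J$ is $v$. Let $K$ be the greedy independent set of $T\cap Q$ under a fixed order of $S$. Put
$$T^*=T-v,\qquad J^*=(J-v)\cup K,\qquad R^*=S\setminus N[J^*]=(R\cup Q)\setminus N[K].$$
Then $J^*\in\mathcal M(T^*)$. The map $(T,J)\mapsto(T^*,J^*)$ is injective, because $J=(J^*\setminus N(v))+v$. Call the state *typical* if:

(a) every $u\in R\cup Q$ has fewer than $\tau$ neighbors in $R$;

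(b) every $u\in R^*$ has fewer than $\tau$ neighbors in $R^*\cap Q$;

(c) $|R^*\cap Q|\le\tau(|K|+1)$.

For a typical state, (a) and (b) show that $R^*$ is sparse. Hence $(T^*,J^*)$ is a state of $S$. By (a), $|R\setminus R^*|\le\tau|K|$, and with (c) this gives $|R\triangle R^*|\le\tau(2|K|+1)$. Equations (3) and (1) now yield
$$\varphi(J,R)\le e^{3|K|+2}\varphi(J^*,R^*),\qquad w(T,J)\le p\,\mu^{1-|K|}w(T^*,J^*).$$
The typical states therefore have total mass at most $e^6p\,\Phi(S)$.

It remains to bound the $\nu_{S+v}$-probability of the other states in Case III. For (a), apply Lemma 4 to $S+v$ with $B=N(u)$ and $A=B\cap\{v\}$, for each $u\in S$. This bounds the probability that $v\in J$ and (a) fails by $n\xi$.

For (b) and (c), condition on $J$. The set $T$ then ranges over all sets between $J$ and $N[J]\cap(S+v)$, with probability proportional to $p^{|T|}/Z(T)$. By (1), each record of $Q$ is absent from $T$ with probability at most $1/(1+\theta)$, conditionally on the membership of any other records.

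Reveal $T\cap Q$ in the fixed order. Call a record of $Q$ a *candidate* if it has no earlier neighbor in $K$. A candidate joins $K$ if it is in $T$, and *fails* otherwise. Given the past, it fails with probability at most $1/(1+\theta)$. Every record of $R^*\cap Q$ is a failed candidate.

If (b) is violated at $u$, then $u$ has no neighbor in $K$. So the first $\lceil\tau\rceil$ candidates in $N(u)$ exist and all fail. This has probability at most $\xi$ for each $u$.

The failed candidates form at most $|K|+1$ runs. If (c) is violated, some $\lceil\tau\rceil$ consecutive candidates fail. This has probability at most $\xi$ for each of at most $n$ starting positions.

The atypical states thus have probability at most $3n\xi\le3\varepsilon$. Adding the three cases gives
$$(1-3\varepsilon)\,\Phi(S+v)\le\big(e^{3\varepsilon}+(1+e^6)p\big)\Phi(S).$$
Together with (5), this proves (2). $\square$

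## D Proof of computational hardness (Theorem 4)

A Label Cover instance consists of a bipartite multigraph of variables with $M$ edges, a label set $[L]$, and a partial function $p_e:[L]\to[L]$ for each edge $e$. A labeling satisfies $e$ if $p_e$ maps the label of its left endpoint to the label of its right endpoint. The *value* is the largest fraction of edges that one labeling satisfies. Let $N\ge M,L$ be the size of the instance. We may assume $N$ is large.

**Lemma B** (Dinur and Steurer, 2014, Corollary 1.4). For every constant $b>0$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $\sigma=(\log N)^{-b}$.

(Edge weights, if present, can be rounded to parallel edges. Since $b$ is arbitrary, this does not affect the statement.)

### D.1 Safe filters find robust repairs

Let $H$ be a graph with vertex set $V$ and positive integer vertex weights $w$. A maximal independent set $I$ is *$\kappa$-robust* if, for every $T\subseteq V$, some maximal independent set $I'$ of $H-T$ satisfies $w(I\triangle I')\le\kappa\,w(T)$.

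Put $B=\lceil\varepsilon^{-1}\log(100|V|)\rceil$. Replace each vertex $x$ by $Bw(x)$ pairwise nonadjacent copies, and join copies of adjacent vertices. Call the resulting dataset $S$. Its repairs correspond exactly to the maximal independent sets of $H$.

**Lemma 5.** If $\pi$ is $(\varepsilon,c)$-safe and $\kappa\ge c/\varepsilon+1$, then $\pi(S)$ corresponds to a $\kappa$-robust set with probability at least $0.98$.

*Proof.* Fix a nonempty $T$, and let $S_T$ be $S$ without the copies of $T$. The function $f(I)=\exp(\varepsilon\operatorname{dist}(I,\mathcal M(S_T)))$ is $\varepsilon$-log-Lipschitz and equals $1$ on $\pi(S_T)$. Hence $\mathbb Ef(\pi(S))\le e^{cBw(T)}$.

By Markov's inequality, robustness fails at $T$ with probability at most $e^{(c-\varepsilon\kappa)Bw(T)}\le e^{-\varepsilon B|T|}$. The sum over nonempty $T$ is at most $(1+e^{-\varepsilon B})^{|V|}-1<0.02$. $\square$

### D.2 The reduction

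Set
$$\kappa=\lceil(3\log N)^a/\varepsilon\rceil+1,\qquad s=\lceil\log_2(2ML)\rceil+6,\qquad t=8s,$$
$$W=2\kappa st,\qquad D=8\kappa W,\qquad\Lambda=tD.$$
These parameters are polylogarithmic in $N$, with exponents depending only on $a$. Choose $b$ in Lemma B large enough that $6D\Lambda^2\sqrt\sigma\le1$.

Give each variable as many *slots* as its degree, so there are $M$ left slots and $M$ right slots. The graph $H$ has two kinds of vertices.

- The *heavy* vertices are the $2ML$ pairs (slot, label). They have weight $W$ and are pairwise nonadjacent.
- The *options* have weight $1$ and are divided into *groups*. Each group is a clique, and there are no edges between groups.

Each left slot $\alpha$ owns $D$ groups, so there are $m=DM$ groups. Each group is filled by $3L$ independent draws. A draw picks a uniformly random edge $e$ at the variable of $\alpha$, a uniformly random slot $\beta$ of the right endpoint of $e$, and a uniformly random label $\ell$. If $p_e(\ell)$ is defined, it creates an option adjacent to $(\alpha,\ell)$ and $(\beta,p_e(\ell))$.

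For a set $Z$ of options, let $\Gamma(Z)$ be its set of heavy neighbors. An option is *inside* a set $U$ of heavy vertices if both its heavy neighbors lie in $U$.

The dataset $S$ has $n\le N^2\operatorname{polylog}N\le N^3$ records. Lemma 5 therefore applies to the assumed algorithm. We run it on $S$, and accept if the corresponding independent set of $H$ contains at least $m/2$ options.

### D.3 Completeness

Suppose a labeling satisfies all edges. Let $U^*$ consist of the $2M$ heavy vertices that agree with it. Each draw creates an option inside $U^*$ with probability $1/L$. A group has no such option with probability at most $e^{-3}<1/20$. By Markov's inequality, with probability at least $0.8$ at least $3m/4$ groups have one.

In $H-U^*$, an option inside $U^*$ has neighbors only in its own group. Every maximal independent set of $H-U^*$ therefore contains at least $3m/4$ options. Since $\kappa\,w(U^*)=2\kappa MW=m/4$, every $\kappa$-robust set contains at least $m/2$ options. We accept with probability at least $0.78$.

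### D.4 Soundness

Suppose the value is at most $\sigma$. For a set $U$ of heavy vertices, let $U_\alpha$ be its set of labels at slot $\alpha$. Call $U$ *thin* if $|U_\alpha|\le\Lambda$ for every left slot, and $\sum_\beta|U_\beta|\le\Lambda M$ over the right slots. If $Z$ is a union of at most $t$ independent sets of options, it has at most $t$ options per group, so $\Gamma(Z)$ is thin.

**Lemma 6.** With probability at least $0.98$, every thin $U$ has fewer than $s\max(|U|,M)$ options inside it.

*Proof.* Fix a thin $U$. Choose a left slot $\alpha$ uniformly, and choose $e,\beta$ as in a draw. Then $e$ is uniform, and given $e$ the slots $\alpha,\beta$ are independent uniform slots of its endpoints. In particular, $\beta$ is a uniform right slot.

Any labeling of the slots satisfies this random constraint with probability at most $\sigma$. Indeed, copying each variable's label from an independent random slot gives a labeling of the variables with the same expected value.

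Let $h$ count the labels $\ell\in U_\alpha$ with $p_e(\ell)\in U_\beta$, so that $h\le\Lambda$. Right slots with $|U_\beta|>\Lambda/\sqrt\sigma$ occur with probability at most $\sqrt\sigma$. They contribute at most $\Lambda\sqrt\sigma$ to $\mathbb Eh$.

Now label every slot uniformly from its list, or arbitrarily if the list is empty. When $|U_\beta|\le\Lambda/\sqrt\sigma$, this satisfies the constraint with probability at least $h\sqrt\sigma/\Lambda^2$. These right slots therefore contribute at most $\Lambda^2\sqrt\sigma$. Altogether, $\mathbb Eh\le2\Lambda^2\sqrt\sigma$.

The number of options inside $U$ is a sum of independent indicators with mean $3DM\,\mathbb Eh\le M$. By the Chernoff bound, for $x\ge6M$ it is at least $x$ with probability at most $(eM/x)^x\le2^{-x}$. Take $x=s\max(|U|,M)$. A union bound over nonempty $U$ gives failure probability at most
$$\sum_{u\ge1}(2ML)^u2^{-su}\le\sum_{u\ge1}64^{-u}<0.02.\qquad\square$$

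Assume the conclusion of Lemma 6. Suppose, for a contradiction, that a $\kappa$-robust set $I$ has option set $Z_0$ with $|Z_0|\ge m/2$. Put $u=|\Gamma(Z_0)|$. Then $DM/2<s\max(u,M)$, and since $D\ge2s$, we get $u>M$.

We construct pairwise disjoint independent sets of options $Z_0,\dots,Z_{t-1}$ such that
$$|\Gamma(Z_j)\triangle\Gamma(Z_0)|\le u/t.\tag{6}$$
Given $Z_0,\dots,Z_{j-1}$, let $T$ be their union. The set $\Gamma(T)$ is thin, and by (6) it has at most $2u$ elements. Lemma 6 gives $w(T)=|T|<2su$.

By robustness, $H-T$ has a maximal independent set $I'$ with $w(I\triangle I')\le2\kappa su$. Let $Z_j$ be its option set, which is disjoint from $T$. By independence and maximality, the heavy vertices missing from $I'$ are exactly $\Gamma(Z_j)$, and those missing from $I$ are exactly $\Gamma(Z_0)$. Hence $W|\Gamma(Z_j)\triangle\Gamma(Z_0)|\le2\kappa su$, which is (6).

Each option has two heavy neighbors, so $|Z_j|\ge|\Gamma(Z_j)|/2\ge u/4$. The $t$ sets together contain at least $tu/4=2su$ options, all inside a thin set of size at most $2u$. This contradicts Lemma 6.

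We therefore accept an instance of value at most $\sigma$ with probability at most $0.04$, and an instance of value $1$ with probability at least $0.78$. Lemma B gives $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
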